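# Letting the Double Bootstrap Choose Its Own Resample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimates of value-at-risk and other extreme quantiles depend on how many order statistics are used. The double subsample bootstrap estimates the optimal number, and it is made automatic by taking the resample size $n_1$ that minimizes an estimated mean squared error over a grid. We ask whether this last step preserves consistency. We assume i.i.d. heavy tailed data with a second order term of power type, exact bootstrap expectations, a threshold search confined to the tail, and non-random grids of sizes of larger order than $\sqrt n$. The automatic procedure is then consistent if and only if every size on the grid is $o(n)$. Under an exhaustive search, a geometric grid or a grid of fixed fractions, it selects $n_1$ of order $n$. For the last two grids we derive the limit law. If $n\to\infty$ and then the ratio of the second to the first order tail index tends to zero, the coverage of the usual bias corrected intervals tends to zero on all three grids. On the last two, the mean squared error exceeds its optimum by an unbounded factor. A median over resample sizes restores consistency.

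## 1 Introduction

Banks and insurers must report losses that occur with very small probability. For heavy tailed data such numbers are extrapolated from the $m$ largest of $n$ observations, by the Hill (1975) estimator or a relative of it. A small $m$ gives a large variance and a large $m$ gives a large bias, so the reported number is only as good as the choice of $m$.

Hall (1990) proposed to estimate the best $m$ from resamples smaller than the sample. Danielsson and de Vries (1997), henceforth DV, and Danielsson, de Haan, Peng and de Vries (2001) turned this into the double bootstrap. It resamples the difference of two tail estimators at the sizes $n_1$ and $n_2=n_1^2/n$ and extrapolates to size $n$. They proved consistency for non-random $n_1=O(n^{1-\varepsilon})$. Draisma, de Haan, Peng and Pereira (1999) extended the method to other estimators, and Gomes and Oliveira (2001) studied the influence of $n_1$ by simulation. Belzile and Davison (2026) give a recent survey.

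The first two of these double bootstrap papers stress that no arbitrary choice remains, because $n_1$ is itself taken from the data. Each $n_1$ yields an estimate of the full sample mean squared error (MSE), and one picks the $n_1$ with the smallest estimate. To our knowledge, nobody has asked which $n_1$ this rule picks. There is reason to ask. All valid sizes estimate the same number, so the rule can tell them apart only by their errors.

In this paper we answer the question for i.i.d. data from the model (1) below, under the conventions of subsection 2.1. We approximate the bootstrap MSE by one Brownian functional at all resample sizes simultaneously, up to and including $n$. This gives a necessary and sufficient condition on the grid for consistency. For a single non-random size it replaces the known condition $n_1=O(n^{1-\varepsilon})$ by the sharp one, $n_1=o(n)$. Under an exhaustive or geometric search the rule passes over all the valid sizes, and it does so for every distribution in the model. We then show that the cost is unbounded as the second order term of the tail decays more and more slowly.

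Random limits are known for other threshold rules; see Wager (2014) and Drees, Janßen, Resnick and Wang (2020). Wager minimizes a squared bias proxy plus a variance penalty, and our limit criterion at a fixed resample size has the same form. DV already argue that the full sample bootstrap converges only in distribution, and de Haan and Zhou (2024) expand the bootstrap tail quantile process. Bickel and Sakov (2008) choose a resample size by a different rule in a different problem. None of these works treats the minimization over $n_1$.

## 2 Theory

Subsection 2.1 defines the procedure, subsection 2.2 approximates the bootstrap MSE, and subsection 2.3 determines what the rule selects. The longer proofs are in Appendix A.

### 2.1 The Double Bootstrap

Let $X_1,\dots,X_n$ be i.i.d. with

$$1-F(x)=ax^{-\alpha}\left[1+bx^{-\beta}+o(x^{-\beta})\right],\qquad a,\alpha,\beta>0,\quad b\ne0. \tag{1}$$

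Observations below 1 are replaced by 1, so that logarithms exist. With descending order statistics $X_{(i)}$, put

$$u_k(m)=\frac1m\sum_{i=1}^m\Big(\log\frac{X_{(i)}}{X_{(m+1)}}\Big)^k,\qquad w_1=u_1,\qquad w_2=\frac{u_2}{2u_1},\qquad z=w_2-w_1,$$

where $0/0=0$. Both $w_1$ and $w_2$ estimate $1/\alpha$. Fix $k\in\{1,2\}$ and write

$$\rho=\frac\beta\alpha,\qquad \omega=\frac1{1+2\rho},\qquad \theta=(2\rho)^\omega,\qquad r_\rho=\theta\Big(1+\frac1{2\rho}\Big),\qquad c=\frac{|b|a^{-\rho}\rho^2}{(1+\rho)^2},$$

$$N_n=(n^{2\rho}/c^2)^\omega,\qquad h_1=1+1/\rho,\qquad h_2=1/\rho,\qquad f_k(\rho)=(k/h_k^2)^\omega .$$

The asymptotic mean squared errors are

$$\alpha^2\mathrm{AMSE}(z)=\frac1m+c^2\Big(\frac mn\Big)^{2\rho},\qquad \alpha^2\mathrm{AMSE}(w_k)=\frac km+h_k^2c^2\Big(\frac mn\Big)^{2\rho}.$$

The first expression has minimum $r_\rho/N_n$. The second is minimized at $\bar m_n=f_k(\rho)N_n/\theta$, which is the number to be estimated.

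Let $Q_n(\nu,m)$ be the exact bootstrap expectation of $z(m)^2$ in a resample of size $\nu$. Let $q(\nu)$ be its minimum over $1\le m\le\nu/\log\nu$, attained at $\hat m(\nu)$. The upper limit keeps the search in the tail. Given $n_1$, the double bootstrap sets $n_2=\lfloor n_1^2/n\rfloor$ and

$$\hat\rho=\frac{\log\hat m(n_1)}{2\log n_1-2\log\hat m(n_1)},\qquad \tilde m(n_1)=f_k(\hat\rho)\,\frac{\hat m(n_1)^2}{\hat m(n_2)},$$

rounded into $\{1,\dots,n-1\}$. The automatic rule, equation (31) of DV, is

$$\hat n_1=\arg\min_{n_1\in\mathcal N_n}\ \frac{q(n_1)^2}{q(n_2)}. \tag{2}$$

Ties may be broken in any way. Throughout, the grid $\mathcal N_n\subset\{1,\dots,n\}$ is non-random and $\min\mathcal N_n/\sqrt n\to\infty$, so that $n_2\to\infty$.

We say that the grids converge to a closed set $\mathcal L$ if $\{n/n_1:n_1\in\mathcal N_n\}\to\mathcal L$ in the Hausdorff metric on the compact space $[1,\infty]$. Every sequence of grids has a convergent subsequence.

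**Definition 1** *The grids are* proportional *if they converge to a set $\mathcal L$ that meets $(1,\infty)$ and does not have $\infty$ as an isolated point. They are* discrete *if, in addition, $\mathcal L$ has finitely many points in each bounded interval.*

The exhaustive search over all sizes between $\sqrt n\log n$ and $n$ is proportional. The geometric grid $\lfloor n/2^j\rfloor$ over the same range is discrete, and so is any finite set of fixed fractions of $n$ in $(0,1)$. DV search from 800 to 4,200 in steps of 300 when $n=5{,}000$.

### 2.2 The Bootstrap MSE at All Resample Sizes

Put $\lambda=n/\nu$. The $m$-th largest value of a resample lies near the $\lambda m$-th largest value of the sample. The bootstrap therefore gets the variance of $z$ right, but it takes the realized value $z(\lambda m)$, noise included, for the bias. The noise turns out to be Brownian.

For a standard Brownian motion $B$, $\lambda\ge1$ and $t>0$, define

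$$Z(t)=t^\rho+\frac{B(t)}t,\qquad G(\lambda,t)=\frac\lambda t+Z(t)^2,\qquad V(\lambda)=\min_{t>0}G(\lambda,t),\qquad R(\lambda)=\frac{V(\lambda)^2}{V(\lambda^2)}.$$

Let $T(\lambda)$ denote any minimizer of $G(\lambda,\cdot)$. Note that $V$ is strictly increasing, so that $R\le V$. To include $\lambda=\infty$, substitute $t=\lambda^\omega\tau$ and put

$$g(\lambda,\tau)=\lambda^{\omega-1}G(\lambda,t)=\frac1\tau+\Big(\tau^\rho+\frac1{\sqrt{\lambda\tau}}\frac{B(t)}{\sqrt t}\Big)^2,\qquad g(\infty,\tau)=\bar g(\tau)=\frac1\tau+\tau^{2\rho}. \tag{3}$$

Since $B(t)/t\to0$, the function $g$ is almost surely continuous on $[1,\infty]\times(0,\infty)$. Moreover

$$g\ge c_0\,\bar g\quad\text{for a random }c_0>0. \tag{4}$$

To see this, take $M$ with $Z(t)\ge t^\rho/2$ for $t\ge M$, and use $t^{2\rho}\le M^{1+2\rho}\lambda/t$ for $t\le M$.

Hence $v(\lambda)=\min_\tau g(\lambda,\tau)$ and $R(\lambda)=v(\lambda)^2/v(\lambda^2)$ are continuous on $[1,\infty]$. The function $\bar g$ has the unique minimizer $1/\theta$, and $R(\infty)=v(\infty)=r_\rho$.

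**Theorem 1** *Under (1), the samples can be constructed together with standard Brownian motions $B_n$ so that the following holds almost surely. Let $g_n$ be (3) with $B=B_n$.*

*(i) As $m\to\infty$ and $m/\nu\to0$, uniformly in $n\ge\nu$, and with $\tau=m/N_\nu$,*

$$\alpha\sqrt{N_\nu Q_n(\nu,m)}=\sqrt{g_n(n/\nu,\tau)}+o\big(\sqrt{\bar g(\tau)}\big).$$

*(ii) For every fixed $m$, $\ \liminf_{\nu\to\infty}\inf_{n\ge\nu}Q_n(\nu,m)>0$.*

### 2.3 The Choice of $n_1$

We first translate Theorem 1 into a statement about the output of the procedure. Let $Hy(t)=y(t)-\int_0^ty(s)\,ds/s$. This operator maps a Brownian motion to a Brownian motion (Jeulin and Yor 1990), as a covariance calculation confirms. Take $B=HW_1$ for a Brownian motion $W_1$, and put $W_2=W_1-B$. Then

$$\mathrm{Cov}(W_1(u),B(t))=-u\log(t/u)\quad(u\le t),\qquad \mathrm{Var}\,W_k(t)=kt. \tag{5}$$

Let $\varsigma=\mathrm{sign}(b)$. The standardized error of the final estimate is

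$$\Delta_n=\sqrt{\tilde m/k}\,\big(\alpha w_k(\tilde m)-1\big).$$

**Lemma 1** *Assume (1) and let the grids converge to $\mathcal L$. Let $n_1\in\mathcal N_n$ depend on the data in any way. Then $\hat\rho\to\rho$ in probability, and every subsequence has a further subsequence along which*

$$\Big(\frac n{n_1},\ \alpha^2N_n\frac{q(n_1)^2}{q(n_2)},\ \frac{\tilde m}{\bar m_n},\ \Delta_n\Big)\Rightarrow\Big(\Lambda,\ R(\Lambda),\ \theta S,\ -\varsigma\big(\xi+S^{\rho+1/2}\big)\Big). \tag{6}$$

*Here $\Lambda\in\mathcal L$. If $\Lambda<\infty$, then $S=T(\Lambda)^2/T(\Lambda^2)$ for some choice of the minimizers. If $\Lambda=\infty$, then $S=1/\theta$. Further, $\xi=W_k(f_kS)/\sqrt{kf_kS}$ with $f_k=f_k(\rho)$. If $n_1=\hat n_1$, then $\Lambda$ minimizes $R$ over $\mathcal L$.*

All sizes $n_1=o(n)$ collapse to the single point $\lambda=\infty$, where the criterion is correct. At finite $\lambda$ the criterion is noisy, and a minimization rewards noise of the right sign. This is the idea behind the next two theorems.

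**Theorem 2** *For every $F$ satisfying (1), $\tilde m(\hat n_1)/\bar m_n\to1$ in probability if and only if $\max\mathcal N_n=o(n)$. In that case even $\max_{n_1\in\mathcal N_n}|\tilde m(n_1)/\bar m_n-1|\to0$ in probability.*

**Proof.** If $\max\mathcal N_n=o(n)$, then $\mathcal L=\{\infty\}$. Apply Lemma 1 to the $n_1$ with the largest error.

Otherwise, pass to a subsequence along which the grids converge to a set containing a finite $\lambda_0$. For $x>0$ consider the event

$$B(x)<-x^{1+\rho},\qquad |B(t)|\le t^{1+\rho}/2\ \text{ for all }t\ge2x,$$

which has positive probability. On it $Z$ has a zero in $[x,2x]$, so $V(\lambda)\le\lambda/x$ for all $\lambda$. We claim that

$$\lambda\le T(\lambda)V(\lambda)\le C\lambda,\qquad C=24\cdot12^{1/(2\rho)}. \tag{7}$$

The lower bound follows from $V\ge\lambda/T$. The upper bound is clear if $T\le2x$. If $T>2x$, then $T^{2\rho}/4\le V\le\lambda/x$, which shows that $t'=(8\lambda)^\omega\ge2x$. Thus $V\le G(\lambda,t')\le3t'^{2\rho}$ and $T^{2\rho}\le12t'^{2\rho}$, and (7) follows.

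Now $R(\Lambda)\le R(\lambda_0)\le\lambda_0/x$. For large $x$ this is below $r_\rho$, so $\Lambda<\infty$. By (7),

$$S\ge\frac1{CR(\Lambda)}\ge\frac{x}{C\lambda_0}.$$

The limit $\theta S$ in (6) is therefore unbounded, and in particular it is not the constant 1. ∎

**Theorem 3** *Assume (1), and use rule (2) with proportional grids.*

*(i) The ratio $n/\hat n_1$ is bounded in probability. If $\infty\in\mathcal L$, the minimum in (2) lies below the true minimal $\mathrm{AMSE}(z)$ with probability tending to one.*

*(ii) If the grids are discrete, then $\Lambda$, $T(\Lambda)$ and $T(\Lambda^2)$ are almost surely unique, and (6) holds along the whole sequence. The limit of $\tilde m/\bar m_n$,*

$$\theta\,T(\Lambda)^2/T(\Lambda^2),$$

*has a density, and its law depends only on $\rho$ and $\mathcal L$.*

A geometric grid has of the order of $\log n$ points, and all but a vanishing share of them give a consistent answer. By part (i), the rule stays within a bounded number of steps of the full sample, in probability.

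**Remark 1** Danielsson, de Haan, Peng and de Vries (2001) use $u_2-2u_1^2=2u_1z$ in place of $z$. The proof of Theorem 1 covers this statistic, with the factor $\alpha$ replaced by $\alpha^2/2$. A constant factor moves no minimizer, so our results apply to their version too.

## 3 Estimation and Prediction

### 3.1 The Cost of the Rule

For an exceedance probability $p=p_n$ with $np$ bounded, the quantile $x_p$ is estimated by $\hat x_p=X_{(\tilde m+1)}(\tilde m/np)^{w_k(\tilde m)}$. The Appendix shows that

$$\Delta_n'=\frac{\sqrt{\tilde m/k}}{w_k(\tilde m)}\,\frac{\log(\hat x_p/x_p)}{\log(\tilde m/np)}=\Delta_n+o_p(1). \tag{8}$$

When $\max\mathcal N_n=o(n)$, the limit of $\Delta_n$ in (6) is $N(-\varsigma/\sqrt{2\rho},1)$, as in DV. This leads to the bias corrected confidence sets for $\alpha$ and $x_p$ defined by

$$\big|\Delta_n+\hat\varsigma/\sqrt{2\hat\rho}\big|\le y,\qquad \big|\Delta'_n+\hat\varsigma/\sqrt{2\hat\rho}\big|\le y, \tag{9}$$

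where $y$ is a normal quantile and $\hat\varsigma\in\{-1,1\}$ estimates $\varsigma$. On such grids, with a consistent $\hat\varsigma$, both sets have the nominal asymptotic coverage for every $\rho$. Proportional grids behave very differently.

**Theorem 4** *Fix proportional grids and use rule (2). For each $\rho$ take any distribution satisfying (1) with $\beta/\alpha=\rho$.*

*(i) The selected number of order statistics is too small by a factor of order $\rho$:*

$$\lim_{M\to\infty}\limsup_{\rho\downarrow0}\limsup_{n\to\infty}P\big\{\tilde m/\bar m_n\notin[\rho/M,\,M\rho]\big\}=0.$$

*(ii) For every $y$ and every $\hat\varsigma$, the coverage probability $\pi_n$ of either set in (9) satisfies $\lim_{\rho\downarrow0}\limsup_{n\to\infty}\pi_n=0$.*

*(iii) If the grids are discrete, then*

$$\lim_{\rho\downarrow0}\liminf_{n\to\infty}\frac{E\,(w_k(\tilde m)-1/\alpha)^2}{\min_m\mathrm{AMSE}(w_k)}=\infty .$$

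The Student-t distributions have $\rho=2/\alpha$, so all three conclusions hold within that family as the degrees of freedom grow. Note the order of the limits: the theorem makes no claim about any particular sample size.

### 3.2 A Consistent Automatic Rule

Theorem 2 suggests letting the resample sizes vote instead of compete.

**Corollary 1** *Assume (1). Let $m^\dagger$ be a median of $\tilde m(n_1)$ over all sizes $n_1=\lfloor n/2^j\rfloor$, $j\ge0$, for which $n_2\ge3$. Then $m^\dagger/\bar m_n\to1$ in probability.*

**Proof.** There are about $\frac12\log_2n$ sizes. Delete the $\lfloor\sqrt{\log n}\rfloor$ largest and the $\lfloor\sqrt{\log n}\rfloor$ smallest. The rest form a majority, and the uniform statement of Theorem 2 applies to them. ∎

This uses the same bootstrap output as a geometric search with rule (2), and it needs no upper limit on $n_1$.

## 4 Conclusion

The double bootstrap owes its consistency to resamples that are small relative to the sample. Choosing their size by minimizing the estimated MSE gives this up. Within model (1), the automatic procedure is consistent exactly when the user has already removed all sizes of order $n$ from the grid. A median over a geometric grid removes the difficulty.

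For proportional grids that are not discrete we have described all subsequential limits, but we have not shown that there is only one.

## A Mathematical Derivations

We begin with the construction. Inverting (1) gives, for the quantile $x_u$ of the truncated observations,

$$\alpha\log x_u=\log(a/u)+\psi(u),\qquad \psi(u)=ba^{-\rho}u^\rho(1+o(1))\quad(u\to0).$$

The truncation at 1 ensures that $|\psi(u)|\le Cu^\rho$ on all of $(0,1)$.

Let $\Gamma_j$ be partial sums of i.i.d. standard exponentials, and take $X_{(j)}=x_{\Gamma_j/\Gamma_{n+1}}$. For real $x\in(0,n]$,

$$\alpha\log X_{(\lceil x\rceil)}=\log(a\Gamma_{n+1})-\log x+e_n(x),\qquad e_n(x)=e(x)+\psi(\Gamma_{\lceil x\rceil}/\Gamma_{n+1}), \tag{10}$$

where $e(x)=-\log(\Gamma_{\lceil x\rceil}/x)$.

By Komlós, Major and Tusnády (1976) we may assume $\Gamma_j-j=W(j)+O(\log j)$ almost surely, for a Brownian motion $W$. Together with the laws of the iterated logarithm at zero and infinity this gives

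$$|e(x)|\le Cx^{-2/5},\qquad |e(x)+W(x)/x|\le Cx^{-4/5}\qquad(x>0). \tag{11}$$

Until the end of the proof of Theorem 1 we argue along a fixed sample path. Constants may depend on the path, but not on $n$, $\nu$ or $m$.

Put $W_1=-\varsigma HW$, $B=HW_1$ and $W_2=W_1-B$. Let $B_n(t)=B(N_nt)/\sqrt{N_n}$, and define $W_{k,n}$ likewise. The joint law of these rescaled processes does not depend on $n$. We also use the almost sure bound

$$|B(x')-B(x)|\le C\sqrt{(1+x'-x)\log x'}\qquad(2\le x\le x'), \tag{12}$$

which holds for any Brownian motion by the Borel–Cantelli lemma.

For $u\in(0,1)$ write $\eta=-\log u$ and

$$Y_x(u)=\alpha\log\frac{X_{(\lceil xu\rceil)}}{X_{(\lceil x\rceil)}}=\eta+\delta_x(u),\qquad \delta_x(u)=e_n(xu)-e_n(x).$$

Let $L(y)=y^2/2-2y+1$ and $\zeta(x)=B(x)/x+c(x/n)^\rho$. Integrals below are over $u\in(0,1)$. Note that $\int L(\eta)=0$ and $\int L(\eta)^2=1$.

**Lemma 2** *For all $0<x\le n$ we have $0\le Y_x\le\eta+C$. As $x\to\infty$ and $x/n\to0$, with $s_x=x^{-1/2}+(x/n)^\rho$,*

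$$\int\delta_x^2=O\big(x^{-4/5}+(x/n)^{2\rho}\big),$$

$$\int\delta_x=-\varsigma\Big[\frac{W_1(x)}x+h_1c\Big(\frac xn\Big)^\rho\Big]+o(s_x),\qquad \int L(Y_x)=\varsigma\zeta(x)+o(s_x).$$

**Proof.** The first claim holds because $\psi$ and $\log(\Gamma_j/j)$ are bounded and $\lceil x\rceil/\lceil xu\rceil\le2/u$. The second follows from $|\delta_x(u)|\le C(xu)^{-2/5}+C(x/n)^\rho$.

Since $L(Y_x)=L(\eta)+(\eta-2)\delta_x+\delta_x^2/2$, it remains to integrate $\delta_x$ against $1$ and against $\eta-2$. By (11), the part due to $e$ contributes, up to $O(x^{-4/5})$, respectively $HW(x)/x$ and

$$-\frac1x\Big[W(x)-2\int_0^x\frac{W(s)}sds+\int_0^x\log\frac xs\,\frac{W(s)}sds\Big]=-\frac{H^2W(x)}x .$$

The part due to $\psi$, divided by $ba^{-\rho}(x/n)^\rho$, converges boundedly to $u^\rho-1$. Finally, $\int(u^\rho-1)=-\rho/(1+\rho)$ and $\int(\eta-2)(u^\rho-1)=\rho^2/(1+\rho)^2$. ∎

For any sample put $D=\alpha u_1-1$ and $\ell=\alpha^2u_2/2-2\alpha u_1+1$. Then

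$$\alpha z=\frac{\ell-D^2}{1+D},\qquad \frac{\alpha^2}2(u_2-2u_1^2)=\ell-D^2. \tag{13}$$

In the original sample $\alpha^ku_k(m)=(1+1/m)\int Y_{m+1}^k$. Lemma 2, (12) and (13) therefore give, as $m\to\infty$ and $m/n\to0$,

$$\alpha w_k(m)-1=-\varsigma\Big[\frac{W_k(m)}m+h_kc\Big(\frac mn\Big)^\rho\Big]+o(s_m). \tag{14}$$

For $k=1$ this is the familiar Brownian approximation of the Hill process; see Mason and Turova (1994).

**Proof of Theorem 1.** Write the resample as $X_{(\lceil nU_i\rceil)}$, $i\le\nu$, with i.i.d. uniform $U_i$.

(i) Let $J$ be $n$ times the $(m+1)$-th smallest $U_i$, and let $j=nm/\nu$. Given $J$, the $m$ log excesses multiplied by $\alpha$ are distributed as i.i.d. copies of $Y_J(u)$ with $u$ uniform. By Lemma 2, each moment of $Y_J$ is bounded uniformly in $J$.

Since $|z|$ is at most the largest log excess, $E[z^4\mid J]\le Cm$. By Chernoff's bound for the binomial law, $P\{|J/j-1|>m^{-1/3}\}\le2\exp(-m^{1/3}/4)$. This event thus contributes $o(1/m)$ to $Q_n$.

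Now condition on a value of $J$ with $|J/j-1|\le m^{-1/3}$. All bounds are uniform in this value. Put

$$s=m^{-1/2}+(m/\nu)^\rho,\qquad \tilde s=m^{-2/5}+(m/\nu)^\rho,$$

so that $\tilde s^2=o(s)$. The resampled $D$ and $\ell$ are averages of $m$ i.i.d. terms with bounded moments and with means $O(\tilde s)$. Hence $\|D\|_4+\|\ell\|_4=O(\tilde s)$, and eighth moments give $P\{D<-1/2\}=O(m^{-4})$.

On $\{D\ge-1/2\}$, (13) yields $|\alpha z-\ell|\le2|D|(|\ell|+|D|)$. On the complement use Hölder's inequality and $\|\alpha z-\ell\|_4=O(m^{1/4})$. Together,

$$\|\alpha z-\ell\|_2=O(\tilde s^2+m^{-3/4})=o(s).$$

By Lemma 2 and dominated convergence, $\mathrm{Var}\,L(Y_J)\to1$. Also $E\ell=\varsigma\zeta(J)+o(s)$. Since $j\ge m$, (12) gives

$$|\zeta(J)-\zeta(j)|\le Cm^{-1/6}\sqrt{\frac{\log j}j}+Cm^{-1/3}\tilde s=o(s).$$

Averaging over $J$, we obtain

$$\alpha\sqrt{Q_n(\nu,m)}=\big(1/m+\zeta(j)^2\big)^{1/2}+o(s).$$

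Multiply by $\sqrt{N_\nu}$. With $\lambda=n/\nu$ we have $j=N_n\lambda^\omega\tau$ and $N_\nu c^2(m/\nu)^{2\rho}=\tau^{2\rho}$, and (i) follows.

(ii) We have $|e_n(x)|\le C$ for $1\le x\le n$. Choose $A$ with $\log A\ge5(\log2+2C)$. Consider the event that exactly $m$ of the $U_i$ lie in $[1/\nu,2/\nu]$, one lies in $[A/\nu,2A/\nu]$, and no other lies below $2A/\nu$. Its probability has a positive limit as $\nu\to\infty$.

On this event, by (10), every log excess times $\alpha$ lies between $0.8\log A$ and $1.2\log A$. So $\alpha w_1\ge0.8\log A$ and $\alpha w_2\le0.6\log A$, and $|z|$ is bounded away from zero. ∎

**Proof of Lemma 1 and of (8).** Let $\nu_n=\lfloor(\min\mathcal N_n)^2/n\rfloor\to\infty$ and $v_n(\lambda)=\min_\tau g_n(\lambda,\tau)$. We first show that, uniformly over $\nu_n\le\nu\le n$,

$$\alpha^2N_\nu q(\nu)=v_n(n/\nu)+o_p(1),\qquad g_n\big(n/\nu,\hat m(\nu)/N_\nu\big)=v_n(n/\nu)+o_p(1). \tag{15}$$

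The law of $g_n$ does not depend on $n$. So, outside an event of arbitrarily small probability, $g_n$ satisfies (4) with a fixed $c_0$ and lies in a fixed family that is locally bounded and equicontinuous.

Given $\varepsilon>0$, Theorem 1(i) then provides a finite $M$, independent of $n$, such that for large $n$ the ratio $\alpha^2N_\nu Q_n/g_n$ lies within $\varepsilon$ of 1 whenever $M\le m\le\nu/\log\nu$. For $m<M$, Theorem 1(ii) shows that $N_\nu Q_n\to\infty$ uniformly. The points $m/N_\nu$ with $M\le m\le\nu/\log\nu$ become dense in every compact subset of $(0,\infty)$, uniformly in $\nu\ge\nu_n$. This proves (15).

By (4) and (15), $\hat\tau_i=\hat m(n_i)/N_{n_i}$ is tight in $(0,\infty)$ for $i=1,2$. In particular $\hat\rho\to\rho$ in probability. Since $n/n_2\sim(n/n_1)^2$ and $N_{n_1}^2/N_{n_2}\sim N_n$, we get, uniformly over the grid,

$$\alpha^2N_n\frac{q(n_1)^2}{q(n_2)}=\frac{v_n(n/n_1)^2}{v_n((n/n_1)^2)}+o_p(1),\qquad \frac{\tilde m}{N_n}=f_k\frac{\hat\tau_1^2}{\hat\tau_2}+o_p(1).$$

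Take a subsequence along which $(W_{k,n},B_n,g_n,n/n_1,\hat\tau_1,\hat\tau_2)$ converges in law, to $(W_k,B,g,\Lambda,\tau_1,\tau_2)$ say. By (15), $\tau_1$ minimizes $g(\Lambda,\cdot)$ and $\tau_2$ minimizes $g(\Lambda^2,\cdot)$. Thus $S=\tau_1^2/\tau_2$ has the stated form. Under rule (2), the convergence of the grids and the continuity of $R$ show that $\Lambda$ minimizes $R$ over $\mathcal L$.

The limit of $\Delta_n$ follows from (14), because $c^2N_n^{1+2\rho}=n^{2\rho}$ and $h_kf_k^{\rho+1/2}=\sqrt k$.

Finally, (10) gives

$$\alpha\log\frac{\hat x_p}{x_p}=(\alpha w_k-1)\log\frac{\tilde m}{np}+\log\frac{\tilde m\,\Gamma_{n+1}}{(\tilde m+1)n}+e_n(\tilde m+1)-\psi(p).$$

The last three terms are $O_p(N_n^{-1/2})$, while $\log(\tilde m/np)\to\infty$ in probability. This yields (8). ∎

The next lemma rules out ties. Differentiating a minimum along shifts of a Gaussian process is a known device; see Kim and Pollard (1990) and Bouleau and Hirsch (1991).

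We also allow $\rho=0$ in $Z$, $G$, $V$ and $R$. In that case $G(\lambda,t)\to1$ as $t\to\infty$. There are arbitrarily large $t$ with $B(t)=-\lambda$, and at these $G(\lambda,t)=1-\lambda/t+\lambda^2/t^2<1$. So $V(\lambda)<1$, and the minimum is attained.

**Lemma 3** *Let $\rho\ge0$ and $1\le\lambda<\lambda'<\infty$. Almost surely $T(\lambda)$ is unique and $R(\lambda)\ne R(\lambda')$. The ratio $T(\lambda)^2/T(\lambda^2)$ has a density.*

**Proof.** By the Cameron–Martin theorem, on bounded intervals the law of $y(t)=tZ(t)=B(t)+t^{1+\rho}$ is equivalent to Wiener measure.

*Step 1: $Z(T)\ne0$ at every minimizer $T$.* Otherwise $Z(t)^2\ge\lambda(1/T-1/t)$ for $t>T$. Then an excursion of $y$ starts at $T$, and $\liminf_{h\downarrow0}|y(T+h)|/\sqrt h>0$.

Almost surely no Brownian excursion starts in this way. Indeed, each one starts at the last zero before some rational time. The path after that zero is a rescaled meander, whose law is equivalent to that of the three-dimensional Bessel process (Imhof 1984). For that process the lower limit is zero, by scaling and Blumenthal's zero–one law.

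*Step 2: uniqueness.* For each interval with positive rational endpoints fix a smooth function $\varphi$ that is positive inside it and zero outside. Replacing $Z$ by $Z+x\varphi$ is a Cameron–Martin shift. By Fubini's theorem, an event is therefore null if, for almost every path, it occurs only for a Lebesgue null set of shifts $x$.

The shifted minimum $V(\lambda)$ is locally Lipschitz in $x$. Its right and left derivatives at $x=0$ are the smallest and the largest value of $2Z(T)\varphi(T)$ over the minimizers $T$. A Lipschitz function is differentiable almost everywhere, so these two values agree almost surely, for all $\varphi$ in our countable family. By Step 1 the minimizer is unique.

*Step 3: no ties in $R$.* The zeros of a real function at which its derivative exists and is non-zero are countable. So, almost surely on $\{R(\lambda)=R(\lambda')\}$, the derivative of $\log R(\lambda)-\log R(\lambda')$ vanishes in every direction $\varphi$.

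This means that the signed measure with masses $\kappa Z(T(\mu))/V(\mu)$ at $T(\mu)$ is zero, where $(\mu,\kappa)$ runs through $(\lambda,2)$, $(\lambda^2,-1)$, $(\lambda',-2)$ and $(\lambda'^2,1)$. Integrating $1/Z$ against it gives

$$\frac2{V(\lambda)}-\frac1{V(\lambda^2)}=\frac2{V(\lambda')}-\frac1{V(\lambda'^2)}.$$

Let $r$ be the common value of $R$. Substitute $1/V(\lambda^2)=r/V(\lambda)^2$, do the same for $\lambda'$, and divide by $1/V(\lambda)-1/V(\lambda')>0$. We find

$$2=\frac r{V(\lambda)}+\frac r{V(\lambda')}=\frac{V(\lambda)}{V(\lambda^2)}+\frac{V(\lambda')}{V(\lambda'^2)}<2,$$

a contradiction.

*Step 4: the density.* For a path $y$, let $\mathcal K(y)$ be the set of ratios $t_1^2/t_2$, where $t_i$ is a strict local minimizer of $\lambda^i/t+y(t)^2/t^2$. This set is countable, and $\mathcal K(y(x\,\cdot)/\sqrt x)=\mathcal K(y)/x$.

If $E$ is a Lebesgue null set, then $\mathcal K(y)/x$ misses $E$ for almost every $x$. By Fubini's theorem and Brownian scaling, $\mathcal K(y)$ misses $E$ almost surely under Wiener measure. Local minimizers are determined on bounded intervals, so the same holds for $y=tZ$. ∎

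**Proof of Theorem 3.** (i) If $\infty\notin\mathcal L$ there is nothing to prove. Otherwise $\mathcal L$ contains finite points $\lambda_j\to\infty$. Put $t_j=\lambda_j^\omega/\theta$. The event $\liminf_jB(t_j)/\sqrt{t_j}\le-1$ has positive probability by Fatou's lemma. It is a tail event of $B$, so it has probability one.

Evaluating (3) at $\tau=1/\theta$ now gives a constant $c_1>0$ such that

$$v(\lambda_j)\le r_\rho-c_1\lambda_j^{-1/2}\quad\text{infinitely often.}$$

On the other hand, (3), (4) and the law of the iterated logarithm give $v(\lambda_j^2)=r_\rho+O(\lambda_j^{-1}\log\lambda_j)$. Hence $R(\lambda_j)<r_\rho$ for some $j$. Almost surely, then, $R(\Lambda)<r_\rho$ and $\Lambda<\infty$. Both claims follow from Lemma 1.

(ii) The set $\mathcal L$ is countable. Combine part (i) with Lemmas 1 and 3. ∎

For Theorem 4 we use one Brownian motion $B$ for all $\rho\in[0,1/2]$ and show $\rho$ as a subscript. Put $r_0=R_0(\infty)=1$. Note that $r_\rho\ge1$, and that $r_\rho\to1$ and $\theta/\rho\to2$ as $\rho\downarrow0$.

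**Lemma 4** *For proportional grids there are, almost surely, a $\rho_0>0$ and a compact subset of $(0,\infty)$ that contains every possible value of $S_\rho$ under rule (2) for all $\rho\le\rho_0$. For discrete grids, $S_\rho\to S_0$ almost surely and $E[1/S_0]=\infty$.*

**Proof.** *Step 1: large $\lambda$ is not selected.* Let $\bar G_\rho=\lambda/t+t^{2\rho}$. Its infimum over $t$ is $r_\rho\lambda^{1-\omega}$, and this is also its infimum over $t\ge1$. For $\lambda\ge\lambda^*$ and $t\ge1$,

$$\Big|\sqrt{G_\rho/\bar G_\rho}-1\Big|\le\sup_{t\ge1}\frac{|B(t)|}{\sqrt{\lambda^*t+t^2}},$$

which tends to zero as $\lambda^*\to\infty$. For $t\le1$ we have $\bar G_\rho\le(1+1/\lambda^*)G_\rho$. Hence $R_\rho(\lambda)/r_\rho\to1$ as $\lambda\to\infty$, uniformly in $\rho\in[0,1/2]$.

Fix a finite $\lambda_0\in\mathcal L$. Since $R_0(\lambda_0)\le V_0(\lambda_0)<1$, we can choose $\lambda^*\ge\lambda_0$ so that $R_\rho(\lambda)>(1+R_0(\lambda_0))/2$ for all $\lambda\ge\lambda^*$ and all $\rho$.

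*Step 2: convergence.* Let $\lambda\le\lambda^{*2}$. Take $t^*$ and $\varepsilon>0$ with $G_0(\lambda^{*2},t^*)<1-2\varepsilon$. For small $\rho$ it follows that $V_\rho(\lambda)<1-\varepsilon$. But $G_\rho\ge1$ for $t\le1$, and $G_\rho\ge1-\varepsilon$ for $t\ge M$, where $M$ does not depend on $\rho$. So all minimizers $T_\rho(\lambda)$ lie in $[1,M]$, where $G_\rho\to G_0$ uniformly.

Therefore $R_\rho\to R_0$ uniformly on $[1,\lambda^*]$, and by Step 1 $\Lambda_\rho\le\lambda^*$ for small $\rho$. This proves the first claim. For discrete grids, Lemma 3 with $\rho=0$ shows that eventually $\Lambda_\rho=\Lambda_0$, and that the two minimizers converge. Hence $S_\rho\to S_0$.

*Step 3: the infinite mean.* Let $\lambda_1$ be the smallest point of $\mathcal L$ above 1. Let $I$ be a closed interval of positive length inside $(2\lambda_1-1,\lambda_1^2)$. For $s>1$ and $t_0>s+1$, consider the event that

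- $B>-1/2$ on $[0,s]$;
- $x=-2\min_{[s,s+1]}B$ belongs to $I$, and $B(s+1)\ge1$;
- $B>0$ on $[s+1,t_0]$;
- $B(t)\ge-t/s^2$ for all $t\ge t_0$.

The first two conditions have positive probability. Given these, the third has probability at least a multiple of $t_0^{-1/2}$, by the reflection principle. Given the first three, the fourth fails with probability at most $\exp(-2t_0/s^4)$. For fixed $s$ and large $t_0$ the event thus has probability at least $c_s t_0^{-1/2}$, with $c_s>0$.

Write $G_0(\lambda,t)=1+(\lambda+2B(t))/t+B(t)^2/t^2$. On the event, $G_0\ge1$ on $(0,s]$ and on $[s+1,t_0]$, and $G_0\ge1-2/s^2$ beyond $t_0$. Since $V_0<1$, it follows that

$$V_0(\lambda)=1-\frac{(x-\lambda)_+}s+O(s^{-2}),\qquad R_0(\lambda)=1-\frac{2(x-\lambda)_+-(x-\lambda^2)_+}s+O(s^{-2}).$$

The error terms are uniform in $\lambda\ge1$, with constants depending only on $\lambda_1$.

The numerator in $R_0$ equals $2(x-\lambda_1)$ at $\lambda_1$. It equals $x-1$ at $\lambda=1$, and $2(x-\lambda)_+$ at the points of $\mathcal L$ above $\lambda_1$. Both are smaller than $2(x-\lambda_1)$ by a margin depending only on $I$ and $\mathcal L$.

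So for a large fixed $s$ we have $\Lambda_0=\lambda_1$ and $T_0(\lambda_1)\le s+1$ on the event. Since $x<\lambda_1^2$, we have $G_0(\lambda_1^2,t)\ge1$ for $t\le t_0$, and so $T_0(\lambda_1^2)\ge t_0$. Thus

$$P\{1/S_0\ge t_0/(s+1)^2\}\ge c_st_0^{-1/2}$$

for all large $t_0$, and $E[1/S_0]=\infty$. ∎

**Proof of Theorem 4.** (i) This follows from Lemmas 1 and 4 and from $\theta/\rho\to2$.

(ii) On $\{1/M\le S_\rho\le M\}$ we have

$$|\xi|\le\sup_{1/M\le t\le M}\frac{|W_k(f_kt)|}{\sqrt{kf_kt}},$$

and by scaling the law of the right hand side does not depend on $\rho$. With Lemma 4, the subsequential limits of $\Delta_n$ are therefore tight as $\rho\downarrow0$. Coverage requires $|\Delta_n|\ge1/\sqrt{2\hat\rho}-y$. This bound converges in probability to $1/\sqrt{2\rho}-y$, which tends to infinity as $\rho\downarrow0$. By (8) the same argument applies to $\Delta_n'$.

(iii) By Theorem 3(ii), as $n\to\infty$,

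$$\frac{(w_k(\tilde m)-1/\alpha)^2}{\min_m\mathrm{AMSE}(w_k)}=\frac{\Delta_n^2\,\bar m_n}{(1+1/(2\rho))\,\tilde m}\ \Rightarrow\ \frac{(\xi+S_\rho^{\rho+1/2})^2}{r_\rho S_\rho}. \tag{16}$$

Now let $\rho\downarrow0$, so that $f_k\to0$. The process $W_k(f_k\,\cdot)/\sqrt{f_k}$ has a fixed law and is jointly Gaussian with $B$. By (5) their cross covariances tend to zero, so they are asymptotically independent.

With Lemma 4 this gives $(S_\rho,\xi)\Rightarrow(S_0,\xi_0)$, where $\xi_0$ is standard normal and independent of $S_0$. The right hand side of (16) therefore converges in law to $(1+\xi_0/\sqrt{S_0})^2$, whose mean is $1+E[1/S_0]=\infty$. Apply Fatou's lemma, first in $n$ and then in $\rho$. ∎

## References

Belzile, L. R. and A. C. Davison (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Bickel, P. J. and A. Sakov (2008). On the choice of m in the m out of n bootstrap and confidence bounds for extrema. *Statistica Sinica* 18, 967–985.

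Bouleau, N. and F. Hirsch (1991). *Dirichlet Forms and Analysis on Wiener Space.* De Gruyter.

Danielsson, J., L. de Haan, L. Peng and C. G. de Vries (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *Journal of Multivariate Analysis* 76, 226–248.

Danielsson, J. and C. G. de Vries (1997). Beyond the sample: extreme quantile and probability estimation. Discussion paper, Tinbergen Institute.

de Haan, L. and C. Zhou (2024). Bootstrapping extreme value estimators. *Journal of the American Statistical Association* 119.

Draisma, G., L. de Haan, L. Peng and T. T. Pereira (1999). A bootstrap-based method to achieve optimality in estimating the extreme-value index. *Extremes* 2, 367–404.

Drees, H., A. Janßen, S. I. Resnick and T. Wang (2020). On a minimum distance procedure for threshold selection in tail analysis. *SIAM Journal on Mathematics of Data Science* 2, 75–102.

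Gomes, M. I. and O. Oliveira (2001). The bootstrap methodology in statistics of extremes: choice of the optimal sample fraction. *Extremes* 4, 331–358.

Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *Journal of Multivariate Analysis* 32, 177–203.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *Journal of Applied Probability* 21, 500–510.

Jeulin, T. and M. Yor (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités* XXIV, 227–265.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Komlós, J., P. Major and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 34, 33–58.

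Mason, D. M. and T. S. Turova (1994). Weak convergence of the Hill estimator process. In *Extreme Value Theory and Applications.* Kluwer.

Wager, S. (2014). Subsampling extremes: from block maxima to smooth tail estimation. *Journal of Multivariate Analysis* 130, 335–353.
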